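# Cross-regularization at Equilibrium: Exact Risk and Minimax Adaptation through Rescaled Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-regularization fits the direction of a weight vector on training data and its norm on validation data. We determine the risk of the model at which these two updates stop. For a large class of kernels and every nonzero target in the kernel's space, $\sqrt n$ times the excess risk converges to the positive part of a Gaussian whose variance does not depend on the kernel. With limiting probability one half, the method overfits by exactly the amount needed to cancel a sampling error, and is worse than tuned ridge regression by an unbounded factor. With $k$ learned norms this cost grows like $\sqrt k$. The cause is the choice of coordinates. In a Sobolev model, after one fixed diagonal rescaling, every equilibrium in a wide range attains the minimax rate without knowledge of the smoothness or the noise level. Stationary points of the exact validation gradient do not have this property.

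## 1 Introduction

Cross-regularization, introduced by Stein Brito [1], replaces the search over penalty strengths by a single training run. Its L2 version writes $w=\rho\theta$ with $\|\theta\|=1$, trains $\theta$ on the training loss, and trains $\rho$ on the validation loss. The update of $\rho$ holds $\theta$ fixed, so it does not descend the validation loss along the regularization path. This raises a statistical question: how well does the resulting equilibrium predict?

We answer it exactly for kernel regression. At equilibrium, the excess risk $\mathcal E$ and the effective ridge penalty $\lambda$ satisfy

$$\mathcal E-\lambda\|w^*\|^2=S+o_P(n^{-1/2}),$$

where $S$ is a centered difference between the two samples, of order $n^{-1/2}$. A negative $S$ is absorbed by the penalty. A positive $S$ is paid in full as excess risk, however smooth the target is and however large the validation set is.

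We then remove this cost. The gradient decomposition of [1] can be run in coordinates where the $j$th feature has variance $j^{-b}$. The regularization path does not depend on $b$, but the equilibrium does. For $1/2<b<1$ the method is minimax adaptive, and for $b>1$ it is not. In the good range it also avoids local minima that trap exact hypergradient descent.

## 2 Background and Related Work

### 2.1 Tuning by Validation Gradients

Exact hypergradients differentiate the validation loss through the trained model [2, 3]. Luketina et al. [4] use only the last training step. They observe that their method stops when the validation gradient is orthogonal to the penalty gradient, and that per-coordinate learning rates can move this point. Cross-regularization has the same stopping condition, so our results for positive penalties also describe their method.

Ye et al. [5] study how reparameterization affects the hypergradient error caused by an inexact inner solution. Bao et al. [6] bound overfitting to the validation set. To our knowledge, the risk of the equilibria themselves has not been determined.

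### 2.2 Rules for Choosing the Penalty

The L2 equilibrium is a ridge fit with validation calibration slope one. The link between this slope and shrinkage is classical [7].

The closest results to ours concern the discrepancy principle, which stops when the training residual reaches the noise level. That rule also has an $n^{-1/2}$ error term, caused by fluctuations of the squared residual norm [8, 9]. Stankewitz [10] showed that weighting squared residual coordinates by $j^{-b}$ gives optimal rates with no dimension-dependent term for $1/2<b<1$, and suboptimal rates for $b>1$. This range of exponents is due to him. His theorem treats the first threshold crossing for spectral cut-off in a sequence model with known noise level. Ours treats a rule with no threshold, under random design and unknown noise, and controls a whole range of equilibria at once.

### 2.3 Statistical Guarantees

Global minimization of a hold-out loss is adaptive for kernel methods [11]. Local minimization is harder, because ridge validation and risk curves can have several minima [12, 13].

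For cross-regularization, [1, Theorems 3.1, 4.4 and 4.5] state equivalence with cross-validation and a squared error of order $k/m$ for $k$ regularization parameters and $m$ validation points. Those proofs concern the minimizer of the validation loss along the path. We show that their conclusions do not hold for the equilibrium of the updates in kernel regression.

## 3 Equilibria of Cross-regularization

### 3.1 General Framework

Let $y=f^*(x)+\varepsilon$, where $x\sim P$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. We observe $n$ training pairs and $m$ validation pairs, all independent, with $n/m\to\kappa\in[0,\infty)$. Empirical averages are written $P_n$ and $P'_m$. The losses $\mathcal L_{\rm train}$ and $\mathcal L_{\rm val}$ are half the mean squared errors. The excess risk is $\mathcal E=\|f-f^*\|_P^2$, where $\|\cdot\|_P$ is the $L^2(P)$ norm.

We write $x_\pm=\max(\pm x,0)$, and "w.h.p." means with probability tending to one.

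### 3.2 L2 Regularization

Let $f_w(x)=\langle w,\phi(x)\rangle$, where $\phi$ takes values in the unit ball of a separable Hilbert space $\mathcal H$. Let $\Sigma=\mathbb E\,\phi\otimes\phi$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and put

$$d(\lambda)=\#\{j:\mu_j\ge\lambda\},\qquad N(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda}.$$

**Assumption 1.** The space $\mathcal H$ is infinite-dimensional, $\Sigma$ is injective, and $f^*=f_{w^*}$ with $w^*\ne0$. For some $C_0$ and all $0<\lambda\le\mu_1$,

$$\sup_x\,\langle\phi(x),(\Sigma+\lambda)^{-1}\phi(x)\rangle\le C_0\,d(\lambda).$$

Section 5 gives examples. We take $\theta$ in the span $\mathcal H_n$ of the training features, which the updates preserve. An *equilibrium* is a point $w=\rho\theta$ with $\rho>0$ such that $\theta$ locally minimizes $\mathcal L_{\rm train}(\rho\,\cdot)$ on the unit sphere of $\mathcal H_n$, and $\partial_\rho\mathcal L_{\rm val}(\rho\theta)=0$. It has a multiplier $\lambda\in\mathbb R$ with

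$$\nabla\mathcal L_{\rm train}(w)=-\lambda w,\qquad\langle w,\nabla\mathcal L_{\rm val}(w)\rangle=0.\tag{1}$$

For $\lambda>0$, the first equation defines the ridge solution $w_\lambda$.

Define $\lambda_n$ by $N(\lambda_n)=n^{3/5}$, and call an equilibrium *regular* if $\lambda\ge\lambda_n$. The *slow dynamics* are the flow $\dot\rho=-\partial_\rho\mathcal L_{\rm val}(\rho\theta)$, evaluated at the direction $\theta$ that minimizes the training loss for the current $\rho$.

### 3.3 Gradient Decomposition in Rescaled Coordinates

Let $e_1,e_2,\dots$ be uniformly bounded and orthonormal in $L^2(P)$. Fix $a>1$, $b>0$ and a number of features $p\ge n$. Consider the model and penalty

$$\hat f=\sum_{j\le p}\hat f_je_j,\qquad \hat f_j=j^{-b/2}w_j,\qquad R(w)=\tfrac12\sum_{j\le p}j^{a-b}w_j^2=\tfrac12\sum_{j\le p}j^a\hat f_j^2.$$

The minimizer $\hat f^t$ of $\mathcal L_{\rm train}+t^{-a}R$ does not depend on $b$. It fits about $t$ coefficients, and we set $\hat f^0=0$.

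The gradient decomposition of [1, Section 3.3] applies the validation gradient along $\nabla_wR$ and the training gradient orthogonally to it. The choice $b=a$ is the L2 method. On the path, the motion is governed by

$$T(t)=t^{-a}\,\langle\nabla_wR,\nabla_w\mathcal L_{\rm val}\rangle\quad\text{at }\hat f^t,$$

which extends continuously to $t=0$. The slow dynamics increase $t$ where $T<0$ and decrease it where $T>0$. An *equilibrium* is a zero of $T$, or the point $t=0$ if $T(0)\ge0$.

For this model, targets lie in the Sobolev ellipsoid

$$\mathcal W^\beta=\Big\{\sum_jf_je_j:\ \sum_jj^{2\beta}f_j^2\le1\Big\}.$$

Its minimax rate from order $n$ samples is $n^{-2\beta/(2\beta+1)}$ [14].

## 4 Theoretical Analysis

We first give the risk of the L2 method, with one norm and with several, and then the effect of coordinates. The proofs are in Appendix A.

The L2 method is controlled by one statistic,

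$$S=P'_m(\varepsilon f^*)-P_n(\varepsilon f^*).$$

**Theorem 4.1 (Risk Law).** *Under Assumption 1:*

*(a) For each fixed initial radius, w.h.p. the slow dynamics converge to a regular equilibrium.*

*(b) Uniformly over regular equilibria,*

$$\mathcal E=S_++o_P(n^{-1/2}),\qquad\lambda\|w^*\|^2=S_-+o_P(n^{-1/2}).$$

*In particular, for a standard Gaussian $Z$,*

$$\sqrt n\,\mathcal E\ \xrightarrow{d}\ \sigma\|f^*\|_P\sqrt{1+\kappa}\;Z_+.$$

*(c) For some $c>0$, w.h.p. every other equilibrium has $\mathcal E\ge cn^{-2/5}$.*

The limit involves neither the spectrum of the kernel nor the smoothness of the target. It remains nondegenerate at $\kappa=0$, so more validation data does not remove it. Part (c) includes zero and negative multipliers, so a different selection among equilibria does not help either.

**Corollary 4.2 (Separation from Cross-validation).** *Under Assumption 1, ridge regression with $\lambda=n^{-1/2}$ has excess risk $o_P(n^{-1/2})$. Every regular equilibrium $\hat w$ satisfies*

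$$\mathcal L_{\rm val}(\hat w)-\inf_{\lambda>0}\mathcal L_{\rm val}(w_\lambda)\ge\tfrac12S_+-o_P(n^{-1/2}).$$

*In probability, $\|\hat w\|\to\|w^*\|$ on $\{S<0\}$ and $\|\hat w\|\to\infty$ on $\{S>0\}$. Each event has limiting probability $1/2$.*

### 4.1 Several Learned Norms

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_k$ with $k$ fixed, and give each block its own radius. Equations (1) then hold blockwise, with multipliers $\lambda_1,\dots,\lambda_k$. Define $f_i^*$, $S_i$ and $\lambda_{n,i}$ within block $i$.

**Theorem 4.3 (Additive Cost).** *Suppose that $\Sigma$ is block diagonal and that each block satisfies Assumption 1. W.h.p. there is an equilibrium with multipliers in $\prod_i[\lambda_{n,i},n^{-1/4}]$. Uniformly over such equilibria, $\mathcal E=\sum_i(S_i)_++o_P(n^{-1/2})$. Hence, for independent standard Gaussians $Z_i$,*

$$\sqrt n\,\mathcal E\ \xrightarrow{d}\ \sigma\sqrt{1+\kappa}\sum_{i=1}^k\|f_i^*\|_P\,(Z_i)_+.$$

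The limit is zero with probability only $2^{-k}$. If the blocks carry equal signal, its mean is $\sigma\|f^*\|_P\sqrt{k(1+\kappa)/(2\pi)}$. For $m\asymp n$, the excess risk from learning $k$ norms therefore has scale $\sqrt{k/m}$.

### 4.2 Statistical Rate after Rescaling

The remaining results concern the model of Section 3.3.

**Theorem 4.4 (Minimax Adaptation).** *Let $1/2<b<1$ and $1/2<\beta\le a-b/2$, and fix $\alpha$ with $1/(2\beta+1)<\alpha<1/2$. For every $\epsilon>0$ there is $C$ such that, for all large $n$, all $p\ge n$ and all $f^*\in\mathcal W^\beta$, the following holds with probability at least $1-\epsilon$. We have $T(n^\alpha)>0$, the interval $[0,n^\alpha]$ contains an equilibrium, and every equilibrium $t$ in it satisfies*

$$\mathcal E(\hat f^t)\le C\,n^{-2\beta/(2\beta+1)}.$$

The slow dynamics thus attain the minimax rate from every start in $[0,n^\alpha]$, with no logarithmic loss. The method uses neither $\beta$ nor $\sigma$. The upper limit on $b$ cannot be raised beyond one.

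**Theorem 4.5 (Failure for Summable Variances).** *Let $b>1$ and $1/2<\beta\le a-b/2$. There are $c>0$ and targets $f_n^*\in\mathcal W^\beta$ such that, for large $n$, with probability at least $c$ the smallest equilibrium has $\mathcal E\ge c\,n^{-2\beta/(2\beta+b)}$.*

The exact derivative of the validation loss along the path does not share the guarantee of Theorem 4.4.

**Theorem 4.6 (Comparison with Exact Hypergradients).** *Let $1/2<\beta<a$, and choose $\zeta$ in the nonempty interval*

$$\frac{3a}{(2a+1)(a+2\beta)}<\zeta<\frac1{2\beta+1}.$$

*There are $c>0$ and targets $f_n^*\in\mathcal W^\beta$ such that w.h.p. $t\mapsto\mathcal L_{\rm val}(\hat f^t)$ has a local minimum in $(0,n^\zeta)$ with $\mathcal E\ge cn^{-2\beta\zeta}$. The same bound holds at every point reachable from $t=0$ by continuous descent of this function.*

## 5 Examples

### 5.1 Smooth Kernels

Assumption 1 holds when the eigenfunctions are uniformly bounded and either $\mu_j\asymp j^{-a}$ with $a>1$ or $\mu_j\asymp e^{-cj}$. In both cases its left side is $O(N(\lambda))=O(d(\lambda))$. It also holds for the Sobolev space $H^s([0,1]^q)$, $s>q/2$, with input density bounded above and below. There the Gagliardo–Nirenberg inequality bounds the left side by $C\lambda^{-q/(2s)}\asymp d(\lambda)$.

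By inequality (3) below, a deterministic ridge penalty achieves $O_P(n^{-a/(a+1)})$ under polynomial decay and $O_P(\log n/n)$ under exponential decay. The L2 equilibrium has risk of order $n^{-1/2}$ half of the time in both cases.

### 5.2 Derivative Penalties

Take the Fourier basis with uniform inputs and $a=4$, which is the order of a squared second-derivative penalty. For a nonzero target in $\mathcal W^2$, the L2 kernel method obeys the $n^{-1/2}$ law, although $n^{-4/5}$ is attainable.

With $b=3/4$, the same penalty attains the minimax rate for every $1/2<\beta\le29/8$. The only change to the algorithm is a fixed scaling of each coordinate.

## 6 Conclusion

The equilibrium of cross-regularization is a different estimator from the cross-validated model. In its L2 form it converts a sampling error of order $n^{-1/2}$ into excess risk. In suitable coordinates it is minimax adaptive, including on targets where exact hypergradient descent is polynomially suboptimal.

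Our results concern squared loss, Gaussian noise, equilibria and the slow dynamics. They do not cover finite step sizes or neural networks. Theorem 4.4 requires a basis that is orthonormal for the input law, and does not control equilibria beyond $n^\alpha$. We have not treated $b=1$ or $b\le1/2$.

## Impact Statement

This work is theoretical. It identifies a way in which automatic regularization can overfit and gives a remedy in one model class.

## Appendix A: Theoretical Analysis

Constants $c,C>0$ may change from line to line. A uniform $o_P$ or $O_P$ bound refers to the supremum of the corresponding ratio.

### A.1 Ridge Path Analysis

Put $\hat\Sigma=P_n(\phi\otimes\phi)$ and $\xi=P_n(\varepsilon\phi)$, with primes for their validation versions. For $\Delta=w-w^*$,

$$\nabla\mathcal L_{\rm train}=\hat\Sigma\Delta-\xi,\qquad\nabla\mathcal L_{\rm val}=\hat\Sigma'\Delta-\xi',\qquad\mathcal E=\langle\Delta,\Sigma\Delta\rangle.$$

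Write $\Sigma_\lambda=\Sigma+\lambda$, $\hat\Sigma_\lambda=\hat\Sigma+\lambda$ and $\|u\|_\lambda^2=\langle u,\Sigma_\lambda u\rangle$. Set

$$D=n^{3/5},\qquad\delta=n^{-1/6},\qquad\nu=n^{-1/2},\qquad I=[\lambda_n,n^{-1/4}].$$

Note that $\delta D/n=o(\nu)$.

For $\lambda\le\mu_1$, Assumption 1 gives $d(\lambda)/2\le N(\lambda)\le C_0d(\lambda)$. Also $\lambda N(\lambda)\le1$, and $\lambda N(\lambda)\to0$ as $\lambda\downarrow0$ by dominated convergence. Thus $\lambda_n\le1/D=o(\nu)$. Define $\ell<\lambda_n$ by $N(\ell)=3C_0D$.

Let $\hat\mu_1\ge\dots\ge\hat\mu_r>0$ be the positive eigenvalues of $\hat\Sigma$, with eigenvectors $\hat v_j$. Given the inputs,

$$\langle\xi,\hat v_j\rangle=\sigma\sqrt{\hat\mu_j/n}\;z_j$$

for independent standard Gaussians $z_j$.

**Lemma A.1 (Covariance Concentration).** *W.h.p., for all $\lambda\ge\ell$ and $u,v\in\mathcal H$,*

$$|\langle u,(\hat\Sigma-\Sigma)v\rangle|\le\delta\|u\|_\lambda\|v\|_\lambda,\tag{2}$$

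*and the same holds for $\hat\Sigma'$.*

*Proof.* We use the intrinsic Bernstein inequality [15, Theorem 7.7.1], which extends to Hilbert–Schmidt operators by finite-rank approximation [16]. Let $X_i$ be i.i.d., centered and self-adjoint, with $\|X_i\|\le L$ and $\mathbb EX_i^2\preceq V$. For $\delta\ge\sqrt{\|V\|/n}+L/(3n)$, it states that

$$\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|>\delta\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{n\delta^2}{2\|V\|+2L\delta/3}\Big).$$

Apply it to the centered versions of $\psi\otimes\psi$, where $\psi=\Sigma_\ell^{-1/2}\phi(x)$, with $L=2C_0N(\ell)$ and $V=L\Sigma\Sigma_\ell^{-1}$. The failure probability is $O(De^{-cn^{1/15}})$. This proves (2) at $\ell$, and the norms increase with $\lambda$. The validation case follows from $m\ge cn$. ∎

We work on this event, which depends only on the inputs. For large $n$ it gives $\hat\Sigma_\lambda\succeq\Sigma_\lambda/2$.

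**Lemma A.2 (Uniform Estimates).** *Let $\Delta_\lambda=w_\lambda-w^*$. Uniformly over $\lambda\in I$:*

*(i) $\|\Delta_\lambda\|_\lambda^2=o_P(\lambda)+O_P(D/n)$. For fixed $\eta>0$, it is $o_P(\lambda)$ on $\lambda\ge\eta\nu$.*

*(ii) $\langle g,\Delta_\lambda\rangle=o_P(\nu)$ whenever $g$ is a function of the training inputs and the validation sample with $\mathbb E\|g\|^2=O(1/n)$ and $\mathbb E\|\Sigma_{\lambda_n}^{-1/2}g\|^2=O(D/n)$.*

*(iii) $\lambda\langle w^*,w_\lambda\rangle=\lambda\|w^*\|^2+o_P(\lambda+\nu)$.*

*Proof.* Write $\Delta_\lambda=\omega_\lambda+\hat\Sigma_\lambda^{-1}\xi$ with $\omega_\lambda=-\lambda\hat\Sigma_\lambda^{-1}w^*$. The norm $\|\omega_\lambda\|$ is nondecreasing in $\lambda$ and at most $\|w^*\|$. For fixed $\lambda_0$ it converges in probability to $\|\lambda_0\Sigma_{\lambda_0}^{-1}w^*\|$, which tends to zero with $\lambda_0$ because $\Sigma$ is injective. Hence $\sup_I\|\omega_\lambda\|=o_P(1)$.

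(i) Using $\hat\Sigma_\lambda\succeq\Sigma_\lambda/2$ twice gives

$$\|\Delta_\lambda\|_\lambda^2\le4\lambda\|w^*\|\|\omega_\lambda\|+8\|\Sigma_\lambda^{-1/2}\xi\|^2.\tag{3}$$

The quantity $\|\Sigma_\lambda^{-1/2}\xi\|^2$ decreases in $\lambda$ and has mean $\sigma^2N(\lambda)/n$. Evaluate it at $\lambda_n$ and at $\eta\nu$, and use $N(\eta\nu)/n=o(\nu)$.

(ii) We have $|\langle g,\omega_\lambda\rangle|=o_P(\nu)$. The remaining term is $\sum_jc_j(\lambda)a_jz_j$, where

$$a_j=\frac{\sigma\sqrt{\hat\mu_j/n}\,\langle g,\hat v_j\rangle}{\hat\mu_j+\lambda_n},\qquad c_j(\lambda)=\frac{\hat\mu_j+\lambda_n}{\hat\mu_j+\lambda}.$$

The $c_j(\lambda)$ lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts bounds the term by $\max_J|\sum_{j\le J}a_jz_j|$ for all $\lambda\ge\lambda_n$ at once. Condition on the inputs and the validation sample. By Doob's inequality, this maximum has second moment at most

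$$4\sum_ja_j^2\le\frac{4\sigma^2}n\langle g,\hat\Sigma_{\lambda_n}^{-1}g\rangle=O_P(D/n^2)=o_P(\nu^2).$$

(iii) This follows from $\lambda\langle w^*,\Delta_\lambda\rangle=\lambda\langle w^*,\omega_\lambda\rangle-\langle\omega_\lambda,\xi\rangle$ and $\|\xi\|=O_P(\nu)$. ∎

Put $Y_j=\sqrt{n\hat\mu_j}\,\langle w^*,\hat v_j\rangle+\sigma z_j$. Almost surely every $Y_j$ is nonzero. The first equation of (1) then has a solution in $\mathcal H_n$ exactly when $\lambda\notin\{-\hat\mu_j\}$, namely

$$w_\lambda=\frac1{\sqrt n}\sum_{j\le r}\frac{\sqrt{\hat\mu_j}\,Y_j}{\hat\mu_j+\lambda}\,\hat v_j.\tag{4}$$

**Lemma A.3 (Small Multipliers).** *W.h.p. every equilibrium has $\lambda\ge-2\lambda_n$, and $\mathcal E(w_\lambda)\ge cD/n$ simultaneously for all $|\lambda|\le2\lambda_n$ at which (4) is defined.*

*Proof.* Let $d=d(\lambda_n)$, so that $D/C_0\le d\le2D$. Let $v_j$ be the eigenvectors of $\Sigma$.

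**Step 1 (Range of multipliers):** By (2), $\hat\Sigma$ is positive definite on the span of $v_1,\dots,v_{d(\ell)}$. Hence $r\ge d(\ell)\ge3D\ge d+2$. Applying (2) on the orthogonal complement of $v_1,\dots,v_d$ gives $\hat\mu_{d+1}\le2\lambda_n$.

At a local minimum on the sphere, $\hat\Sigma+\lambda$ is nonnegative on a hyperplane of $\mathcal H_n$. Therefore $\lambda\ge-\hat\mu_{r-1}\ge-2\lambda_n$.

**Step 2 (Noise enters $d$ directions):** Let $Fw=(\sqrt{\mu_j}\langle w,v_j\rangle)_{j\le d}$. By (4), $\sqrt nFw_\lambda=A_\lambda Y$ for a $d\times r$ matrix $A_\lambda$ that depends only on the inputs and $\lambda$.

For a unit vector $u\in\mathbb R^d$, put $x=\hat\Sigma_{\lambda_n}^{-1}F^*u$ and $x_0=\Sigma_{\lambda_n}^{-1}F^*u$. Direct calculation gives $\|x_0\|_{\lambda_n}\le1$ and $\langle x_0,\Sigma x_0\rangle\ge1/4$. By (2), $\|x-x_0\|_{\lambda_n}\le2\delta$, and so $\langle x,\hat\Sigma x\rangle\ge1/4-O(\delta)\ge1/9$. Since $|\hat\mu_j+\lambda|\le2(\hat\mu_j+\lambda_n)$,

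$$|A_\lambda^\top u|^2=\sum_j\frac{\hat\mu_j\langle F^*u,\hat v_j\rangle^2}{(\hat\mu_j+\lambda)^2}\ge\frac14\langle x,\hat\Sigma x\rangle\ge\frac1{36}.$$

Thus $A_\lambda^+=A_\lambda^\top(A_\lambda A_\lambda^\top)^{-1}$ has norm at most $6$, and $\Pi_\lambda=A_\lambda^+A_\lambda$ is an orthogonal projection of rank $d$. With $u^*=\sqrt nFw^*$,

$$6\sqrt{n\,\mathcal E(w_\lambda)}\ge6|A_\lambda Y-u^*|\ge|\Pi_\lambda Y-A_\lambda^+u^*|.\tag{5}$$

**Step 3 (Uniformity):** Condition on the inputs. For fixed $\lambda$, the square of the right side of (5) is $\sigma^2$ times a noncentral $\chi^2_d$ variable. It is below $\sigma^2d/2$ with probability at most $e^{-d/16}$.

Each of the $O(n^2)$ entries of $(\Pi_\lambda,A_\lambda^+)$ is a rational function of $\lambda$ of degree $O(n^2)$, bounded by $6$ on our interval. It has $O(n^2)$ monotone pieces. The pair therefore has total variation $O(n^4)$, and its values admit a $1/n$-net of size $O(n^5)$ in Frobenius norm.

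Since $|Y|+|u^*|=O_P(\sqrt n)$, passing to the net changes the right side of (5) by $o_P(1)$. A union bound over the net completes the proof. ∎

### A.2 Proof of the Risk Law

*Proof of Theorem 4.1.* Let $\Gamma(\lambda)=\langle w_\lambda,\nabla\mathcal L_{\rm val}(w_\lambda)\rangle$. For $\lambda>0$, $w_\lambda$ is the unique minimizer of the training loss on its sphere. The regular equilibria are therefore the zeros of $\Gamma$ in $[\lambda_n,\infty)$.

**Step 1 (Expansion):** Put $g=(\hat\Sigma'-\hat\Sigma)w^*-\xi'$. It is a sum of three centered averages, and it satisfies the conditions of Lemma A.2(ii) because $|f^*|\le\|w^*\|$. From $\hat\Sigma\Delta_\lambda=\xi-\lambda w_\lambda$ and $S=\langle w^*,\xi'-\xi\rangle$ we obtain the exact identity

$$\Gamma(\lambda)=\langle\Delta_\lambda,\hat\Sigma'\Delta_\lambda\rangle+\langle g,\Delta_\lambda\rangle-\lambda\langle w^*,w_\lambda\rangle-S.\tag{6}$$

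By (2) and Lemma A.2(i), its first term differs from $\mathcal E(w_\lambda)$ by at most $\delta\|\Delta_\lambda\|_\lambda^2=o_P(\lambda+\nu)$. Thus, uniformly on $I$,

$$\Gamma(\lambda)=\mathcal E(w_\lambda)-\lambda\|w^*\|^2-S+o_P(\lambda+\nu).\tag{7}$$

The central limit theorem gives $\sqrt nS\xrightarrow{d}\mathcal N(0,\sigma^2\|f^*\|_P^2(1+\kappa))$.

**Step 2 (Large multipliers):** Subtracting the training gradient gives

$$\Gamma(\lambda)\le\|w_\lambda\|\Big(\|(\hat\Sigma'-\hat\Sigma)\Delta_\lambda+\xi-\xi'\|-\lambda\|w_\lambda\|\Big).$$

For $\lambda\ge n^{-1/4}$ we have $\|\Delta_\lambda\|\le\|w^*\|+n^{1/4}\|\xi\|=O_P(1)$. The first norm in parentheses is then uniformly $O_P(\nu)$. The quantity $\lambda\|w_\lambda\|$ is nondecreasing, and at $\lambda=n^{-1/4}$ it equals $n^{-1/4}(\|w^*\|+o_P(1))$. Hence w.h.p. $\Gamma<0$ on $[n^{-1/4},\infty)$.

**Step 3 (Risk at a zero):** Let $\lambda\in I$ be a zero and fix $\eta>0$. If $\lambda\ge\eta\nu$, then $\mathcal E=o_P(\lambda)$ by Lemma A.2(i). Equation (7) then forces $\lambda=O_P(\nu)$, and so $\mathcal E=o_P(\nu)$.

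Consequently all zeros have $\lambda=O_P(\nu)$ and satisfy

$$\mathcal E-\lambda\|w^*\|^2=S+o_P(\nu),\qquad\min(\mathcal E,\lambda\|w^*\|^2)\le\eta\nu\|w^*\|^2+o_P(\nu).$$

Since $\eta$ is arbitrary and $x=(x-y)_++\min(x,y)$, part (b) follows. Part (c) is Lemma A.3.

**Step 4 (Growth of the radius):** The normal equation and Cauchy–Schwarz give

$$\langle\Delta_\lambda,\hat\Sigma\Delta_\lambda\rangle=\langle\xi,\Delta_\lambda\rangle-\lambda\langle w_\lambda,\Delta_\lambda\rangle\le\|\Sigma_\nu^{-1/2}\xi\|\,\|\Delta_\lambda\|_\nu+\lambda\|w^*\|^2/4.$$

The left side is $\mathcal E+o_P(\lambda+\nu)$, and $\|\Sigma_\nu^{-1/2}\xi\|^2=o_P(\nu)$. Uniformly on $I$,

$$\mathcal E/\nu\le o_P(1)\big(\mathcal E/\nu+\|\Delta_\lambda\|^2\big)^{1/2}+O_P(\lambda/\nu)+o_P(1).\tag{8}$$

At $\lambda_n=o(\nu)$, Lemma A.3 gives $\mathcal E/\nu\to\infty$. By (8), $\|w_{\lambda_n}\|\to\infty$ in probability.

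**Step 5 (Dynamics):** By (7) and Lemma A.3, w.h.p. $\Gamma(\lambda_n)>0$. The map $\lambda\mapsto\|w_\lambda\|$ is a decreasing diffeomorphism from $[\lambda_n,\infty)$ onto $(0,\|w_{\lambda_n}\|]$. On this interval the slow dynamics are $\dot\rho=-\Gamma(\lambda(\rho))/\rho$.

This scalar field is positive near zero and negative at the right endpoint, so every trajectory converges to a zero. By Step 4, w.h.p. the interval contains the given initial radius. This proves (a). ∎

*Proof of Corollary 4.2.* Lemma A.2(i) gives $\mathcal E(w_\nu)=o_P(\nu)$. Lemma A.2(ii) with $g=\xi'$ gives, uniformly on $I$,

$$\mathcal L_{\rm val}(w_\lambda)-\mathcal L_{\rm val}(w^*)=\tfrac12\langle\Delta_\lambda,\hat\Sigma'\Delta_\lambda\rangle-\langle\xi',\Delta_\lambda\rangle=\tfrac12\mathcal E(w_\lambda)+o_P(\lambda+\nu).$$

Comparing $\hat w$ with $w_\nu$ proves the validation gap.

The ratio $|S|/\nu$ is bounded away from zero in probability. On $\{S<0\}$ the same is true of $\lambda/\nu$, so Lemma A.2(i) gives $\|\Delta_\lambda\|=o_P(1)$. On $\{S>0\}$ we have $\lambda/\nu=o_P(1)$, while $\mathcal E/\nu$ stays away from zero. Then (8) forces $\|\Delta_\lambda\|\to\infty$. ∎

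### A.3 Proof of the Additive Cost

*Proof of Theorem 4.3.* Let $\Lambda$ act as $\lambda_i$ on block $i$. Put $\bar\lambda=\max_i\lambda_i$, $q^2=\bar\lambda+D/n$ and $\|u\|_\Lambda^2=\langle u,(\Sigma+\Lambda)u\rangle$. The proof of Lemma A.1, with $\ell$ chosen separately in each block, gives (2) in the norm $\|\cdot\|_\Lambda$ throughout the box.

**Step 1 (Decoupling):** Let $\hat\Sigma^0$ be the block diagonal part of $\hat\Sigma$, and set

$$\Delta=(\hat\Sigma+\Lambda)^{-1}(\xi-\Lambda w^*),\qquad\Delta^0=(\hat\Sigma^0+\Lambda)^{-1}(\xi-\Lambda w^*).$$

Here $\Delta$ is the error of the joint fit. The block $\Delta_i^0$ is the single-block ridge error for labels $f_i^*+\varepsilon$, so Lemmas A.2 and A.3 apply to it. Thus $\|\Delta^0\|_\Lambda=O_P(q)$. The resolvent identity and (2) give $\|\Delta-\Delta^0\|_\Lambda\le4\delta\|\Delta^0\|_\Lambda$.

With $g_i=(\hat\Sigma'-\hat\Sigma)w_i^*-\xi_i'$, the analogue of (6) is

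$$\Gamma_i:=\langle w_i,\nabla\mathcal L_{\rm val}\rangle=\langle\Delta_i,\hat\Sigma'\Delta\rangle+\langle g_i,\Delta\rangle-\lambda_i\langle w_i^*,w_i^*+\Delta_i\rangle-S_i.$$

Both $g_i$ and $\lambda_iw_i^*$ have size $O_P(q)$ in the norm dual to $\|\cdot\|_\Lambda$. Replacing $\Delta$ by $\Delta^0$, and $\hat\Sigma'$ by $\Sigma$ in the first term, therefore costs $O_P(\delta q^2)=o_P(\bar\lambda+\nu)$.

Lemma A.2(ii) applies to each block of $g_i$. With $\mathcal E_i^0=\langle\Delta_i^0,\Sigma\Delta_i^0\rangle$ we obtain

$$\Gamma_i=\mathcal E_i^0-\lambda_i\|w_i^*\|^2-S_i+o_P(\bar\lambda+\nu),\qquad\mathcal E=\sum_i\mathcal E_i^0+o_P(\bar\lambda+\nu).\tag{9}$$

**Step 2 (Risk):** At a common zero of the $\Gamma_i$, apply Step 3 of Section A.2 to a block with the largest multiplier. This gives $\bar\lambda=O_P(\nu)$. The same step then gives $\mathcal E_i^0=(S_i)_++o_P(\nu)$ for each $i$. The $f_i^*$ are orthogonal in $L^2(P)$, so the joint Gaussian limit of $(\sqrt nS_i)_i$ has independent coordinates.

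**Step 3 (Existence):** Consider the box $\prod_i[\lambda_{n,i},n^{-9/20}]$. By (9) and Lemma A.3, w.h.p. $\Gamma_i>0$ on its lower $i$th face. By (9) and Lemma A.2(i), w.h.p. $\Gamma_i<0$ on its upper $i$th face. The Poincaré–Miranda theorem gives a common zero. As $\Lambda\succ0$, that point minimizes the training loss among points with the same block norms, so it is an equilibrium. ∎

### A.4 Analysis in Rescaled Coordinates

Fix $\alpha\in(1/(2\beta+1),1/2)$, and restrict throughout to $0\le t\le n^\alpha$. All three remaining theorems have $1/2<\beta<a$.

Write $\Delta=\hat f^t-f^*=\sum_j\Delta_je_j$. Put $s_j=t^a/(t^a+j^a)$ for $j\le p$, $s_j=0$ for $j>p$, and $r_j=1-s_j$. Define

$$\eta_j=(P_n-P)\big(e_j(\varepsilon-\Delta)\big),\qquad\eta_j'=(P'_m-P)\big(e_j(\varepsilon-\Delta)\big),$$

where $P$ integrates over a fresh pair $(x,\varepsilon)$.

The derivatives of the two losses in $\hat f_j$ are $\Delta_j-\eta_j$ and $\Delta_j-\eta_j'$. The normal equations therefore give

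$$\hat f_j=s_j(f_j+\eta_j),\qquad\Delta_j=-r_jf_j+s_j\eta_j.\tag{10}$$

Substitution yields

$$T(t)=\sum_{j\le p}j^{-b}r_j(f_j+\eta_j)(-r_jf_j+s_j\eta_j-\eta_j')=-B+V+L-Q,\tag{11}$$

where, with sums over $j\le p$,

$$B=\sum j^{-b}r_j^2f_j^2,\qquad V=\sum j^{-b}r_js_j\eta_j^2,$$

$$L=\sum j^{-b}r_jf_j\big((s_j-r_j)\eta_j-\eta_j'\big),\qquad Q=\sum j^{-b}r_j\eta_j\eta_j'.$$

To separate the dependence on $t$ from the randomness, choose $\gamma$ with

$$1/2<\gamma<\min(\beta,a-1/2),\qquad\alpha(1+2\gamma)<1.$$

Set $|\Delta|_\gamma^2=\sum_jj^{2\gamma}\Delta_j^2$. In $\mathbb R\oplus\ell^2$ define

$$\Psi=\big(\varepsilon,(l^{-\gamma}e_l(x))_l\big),\qquad U_j=(P_n-P)(e_j\Psi),\qquad u=\big(1,-(l^\gamma\Delta_l)_l\big),$$

and define $U_j'$ from the validation sample. Then $\eta_j=\langle U_j,u\rangle$ and $\eta_j'=\langle U_j',u\rangle$.

The variables $M_j=\|U_j\|^2+\|U_j'\|^2$ do not depend on $t$, $p$ or $f^*$. Since $\mathbb E[\|\Psi\|^2\mid x]\le C$, they satisfy $\mathbb EM_j\le C/n$. With $\xi_j=P_n(\varepsilon e_j)$,

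$$|\eta_j-\xi_j|\le|\Delta|_\gamma\sqrt{M_j},\tag{12}$$

and likewise for the primed quantities.

**Lemma A.4 (Effective Noise).** *The following hold uniformly over $p\ge n$ and $f^*\in\mathcal W^\beta$.*

*(i) W.h.p., for all $t\le n^\alpha$ and all $j$, we have $|\Delta|_\gamma\le2\min(1,t^{\gamma-\beta})+n^{-c}$ and $\eta_j^2+\eta_j'^2\le CM_j$.*

*(ii) Let $J_0\ge n^{c_0}$ be deterministic, with $c_0>0$ fixed. W.h.p., for all $J=2^lJ_0$ with $l\ge0$ and all $t\in[J,n^\alpha]$, we have $\sum_{J\le j\le2J}\eta_j^2\ge\sigma^2J/(8n)$.*

*(iii) If $1/2<b<1$, then $\sup_t|Q(t)|=O_P(1/n)$.*

*Proof.* (i) Since $r_j\le\min(1,(j/t)^a)$, equation (10) gives

$$|\Delta|_\gamma\le\min(1,t^{\gamma-\beta})+(1+|\Delta|_\gamma)\Big(\sum_jj^{2\gamma}s_j^2M_j\Big)^{1/2}.$$

The sum increases with $t$. At $t=n^\alpha$ its mean is $O(n^{\alpha(1+2\gamma)-1})$, because $2a-2\gamma>1$. Markov's inequality and rearrangement give the first bound. The second follows because $\|u\|$ is bounded.

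(ii) The vector $(\xi_j)_{J\le j\le2J}$ is an average of $n$ independent centered vectors. Each has covariance $\sigma^2$ times the identity, and its norm has fourth moment $O(J^2)$. So $\sum\xi_j^2$ has mean $(1+o(1))\sigma^2J/n$ and variance $O(J/n^2+J^2/n^3)$.

By Chebyshev's inequality, it exceeds $\sigma^2J/(2n)$ except with probability $C/J$. These probabilities sum to $o(1)$ over the dyadic values of $J$.

By (i), $|\Delta|_\gamma^2\le n^{-c}$ for $t\ge J_0$. By Markov's inequality, w.h.p. $\sum_{J\le j\le2J}M_j\le n^{c/2}J/n$ on all $O(\log n)$ blocks. Now use (12) and $\eta_j^2\ge\xi_j^2/2-(\eta_j-\xi_j)^2$.

(iii) We have $Q=\langle W(t),u\otimes u\rangle$, where $W(t)=\sum_{j\le p}j^{-b}r_j\,U_j\otimes U_j'$.

For deterministic $c_j$, the sum $\sum c_jU_j\otimes U_j'$ is the doubly centered two-sample average of $\big(\sum c_je_j(x)e_j(x')\big)\Psi\otimes\Psi'$. Its $nm$ centered summands are orthogonal. By orthonormality of the $e_j$,

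$$\mathbb E\Big\|\sum c_jU_j\otimes U_j'\Big\|^2\le\frac C{nm}\sum c_j^2.$$

Since $r_j(t)=a\int_t^\infty r_j(\tau)s_j(\tau)\,d\tau/\tau$ for $j\le p$,

$$\mathbb E\sup_t\|W(t)\|\le\frac Cn\int_0^\infty\Big(\sum_jj^{-2b}r_j(\tau)^2s_j(\tau)^2\Big)^{1/2}\frac{d\tau}\tau.$$

The square root is $O(\tau^a)$ for $\tau\le1$ and $O(\tau^{1/2-b})$ for $\tau\ge1$. The integral is finite because $b>1/2$. ∎

### A.5 Proof of Minimax Adaptation

*Proof of Theorem 4.4.* Put $t_n=n^{1/(2\beta+1)}$. For $J\ge1$ define

$$v(J)=J^{1-b}/n,\qquad G(J)=\sum_jj^{-b}\min(1,J/j)M_j.$$

Since $0<b<1$, we have $\mathbb EG(J)\le Cv(J)$. We work on the event of Lemma A.4(i).

**Step 1 (Deterministic bounds):** The condition $b+2\beta\le2a$ gives $B(t)\le t^{-b-2\beta}$. For $t\le J$ we have $s_j\le\min(1,J/j)$, so $V(t)\le CG(J)$. Splitting $L$ at $j=J$ and applying Cauchy–Schwarz to each part gives

$$|L(t)|\le C\Big(B(t)\sum_{j\le J}j^{-b}M_j\Big)^{1/2}+C\Big(\sum_{j>J}j^{-2b-2\beta}M_j\Big)^{1/2}\le C\sqrt{\big(B(t)+J^{-b-2\beta}\big)G(J)}.\tag{13}$$

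For $J\ge t_n$ we also have $J^{-b-2\beta}=v(J)(t_n/J)^{1+2\beta}\le v(J)(t_n/J)^2$.

**Step 2 (No equilibrium overfits):** Fix a large $K$ and consider $J=2^lKt_n$ for $l\ge0$. By Markov's inequality, with probability at least $1-C/K$ we have $G(J)\le(J/t_n)v(J)$ for every $l$. On this event, for $t\in[J,2J]$ with $t\le n^\alpha$,

$$B(t)+|L(t)|\le CK^{-1/2}v(J).$$

For such $t$ and $J\le j\le2J$ we have $r_js_j\ge c$. Lemma A.4(ii) thus gives $V(t)\ge cv(J)$, with $c$ independent of $K$. Lemma A.4(iii) gives $\sup|Q|=o_P(v(t_n))$.

For $K$ large enough, (11) shows that $T>0$ on $[Kt_n,n^\alpha]$ with probability at least $1-C/K-o(1)$. Hence an equilibrium exists, and all equilibria in $[0,n^\alpha]$ lie below $Kt_n$.

**Step 3 (No equilibrium underfits):** Now let $J=Kt_n$. An equilibrium $t\le J$ has $T(t)\ge0$, so $B\le V+|L|+|Q|$. Using (13) and absorbing the factor $\sqrt B$,

$$B(t)\le C\big(G(J)+J^{-b-2\beta}+\sup|Q|\big)=O_P(v(J)).$$

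By (10), splitting the bias at $j=J$,

$$\mathcal E(\hat f^t)\le2J^bB(t)+2J^{-2\beta}+C\sum_j\min(1,J/j)^2M_j=O_P(J/n+J^{-2\beta}).$$

This is $O_P(n^{-2\beta/(2\beta+1)})$, uniformly over the equilibria, $p$ and $f^*$. ∎

### A.6 Proofs of the Lower Bounds

Both proofs use $f^*=\frac12(e_1+J^{-\beta}e_J)\in\mathcal W^\beta$, where $J\to\infty$ is an integer with $J\le n^{1/(2\beta+1)}$.

For $t\le J$ we have $r_J\ge1/2$. By (10) and Lemma A.4(i), $|\Delta_J|\ge J^{-\beta}/4-C\sqrt{M_J}$. Since $J^{-\beta}\gg n^{-1/2}$, w.h.p.

$$\inf_{t\le J}\mathcal E(\hat f^t)\ge J^{-2\beta}/25.\tag{14}$$

*Proof of Theorem 4.5.* Take $J=\lceil n^{1/(2\beta+b)}\rceil$, and evaluate (11) at $t=n^{1/(2a)}\le J$.

Here $\sqrt n\,r_1\to1$ and $|\Delta|_\gamma=o_P(1)$. By (12), $n$ times the term $j=1$ converges in distribution to $\frac12\big(\sigma\sqrt{1+\kappa}\,Z-\frac12\big)$.

W.h.p. the other terms have total absolute value at most

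$$CJ^{-b-2\beta}+C\sum_jj^{-b}r_jM_j\le C/n+o_P(1/n).$$

The last bound uses $\sum_jj^{-b}r_j\to0$, which holds because $b>1$.

Since $Z$ is unbounded, $\liminf\Pr(T(t)>0)>0$. On this event the smallest equilibrium is at most $t\le J$, and (14) applies. ∎

*Proof of Theorem 4.6.* The interval for $\zeta$ is nonempty because

$$(2a+1)(a+2\beta)-3a(2\beta+1)=2(a-1)(a-\beta)>0.$$

Take $J=\lceil n^\zeta\rceil$, $t_1=n^{1/(2a+1)}$ and $t_2=t_1\log n$. The lower bound on $\zeta$ gives

$$t_2=o(J),\qquad(t_2/J)^aJ^{-2\beta}=o(t_2/n).\tag{15}$$

**Step 1 (Risk increases):** At $t\in\{t_1,t_2\}$, equation (10) gives

$$\sum_{j\ne J}\Delta_j^2=O_P(t^{-2a}+t/n)=O_P(t/n).$$

At $t_2$, Lemma A.4(ii) shows that w.h.p. this sum is at least $ct_2/n$.

At both points $|\hat f_J|=O_P((t_2/J)^aJ^{-\beta})$, so (15) gives $\Delta_J^2=f_J^2+o_P(t_2/n)$. Hence w.h.p.

$$\mathcal E(\hat f^{t_2})-\mathcal E(\hat f^{t_1})\ge ct_2/n.$$

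The same bounds show that $h=\hat f^{t_2}-\hat f^{t_1}$ has $\|h\|_P^2=O_P(t_2/n)$.

**Step 2 (Validation loss increases):** We have

$$\mathcal L_{\rm val}(\hat f^{t_2})-\mathcal L_{\rm val}(\hat f^{t_1})=\tfrac12P'_m\big(h(\Delta^{t_1}+\Delta^{t_2}-2\varepsilon)\big).$$

Given the training sample, its mean is half the risk difference. Since $\|\Delta\|_\infty\le C|\Delta|_\gamma$, its conditional standard deviation is $O_P(\|h\|_P/\sqrt m)=O_P(\sqrt{t_2}/n)$. The difference is therefore positive w.h.p.

Also $\mathcal L_{\rm val}(\hat f^0)-\mathcal L_{\rm val}(\hat f^{t_1})\to1/8$ in probability. The validation loss thus has a local minimum in $(0,t_2)$. A continuous descent from zero must pass $t_1$ before $t_2$, so it never reaches $t_2$. Since $t_2\le J$, both claims follow from (14). ∎
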